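\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}

\title{A subexponential deviation inequality for martingales without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replacing the exponential function by its tangent lines outside a bounded interval, we give a short proof of Fan's martingale version (arXiv:1504.03667) of the inequality of Lanzinger and Stadtm\"{u}ller (Stochastic Process.\ Appl., 2000). The proof needs no truncation of the differences, no estimate of the largest difference and no change of measure. It also gives a stronger result: the second of the two terms in Fan's bound can be deleted. An application to linear regressions is included.
\end{abstract}

\begin{keyword} Martingales; Deviation inequalities; Subexponential moments; Cantelli's inequality
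\MSC Primary 60G42, 60E15; Secondary 60F10, 62J05.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $(\xi_i)_{i\geq 1}$ be centered i.i.d.\ random variables with partial sums $S_n$, and write $t^+=\max\{t,0\}$. Suppose that $K:=\mathbf{E}[\xi_1^2\exp\{(\xi_1^+)^\alpha\}]$ is finite for some $\alpha\in(0,1)$. Although $\mathbf{E}[e^{\lambda \xi_1}]$ may be infinite for every $\lambda>0$, Lanzinger and Stadtm\"{u}ller \cite{LS00} showed that for all $x,y>0$,
\begin{equation}\label{ls}
\mathbf{P}(S_n\geq x)\ \leq\ \exp\Big\{-y^{\alpha-1}x+\frac{nK}{2}\,y^{2\alpha-2}\Big\}+n e^{-y^\alpha}\,\mathbf{E}[\exp\{(\xi_1^+)^\alpha\}].
\end{equation}

For martingale differences $(\xi_i,\mathcal{F}_i)_{i\geq1}$, unconditional moments of this kind give only slower rates; see Lesigne and Voln\'{y} \cite{LV01} and Fan, Grama and Liu \cite{FGL12}. Conditional moments restore the rate of (\ref{ls}). Following a result of Dedecker and Fan \cite[Proposition 3.5]{DF15} on Lipschitz functionals of Markov chains, Fan \cite[Theorem 2.1]{F15} proved the general inequality below (see also \cite{FGL17}). Put
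\begin{equation}\label{ups}
v_i=\mathbf{E}[\xi_i^2\exp\{(\xi_i^+)^\alpha\}\,|\,\mathcal{F}_{i-1}]\qquad\text{and}\qquad \Upsilon_k=\sum_{i=1}^k v_i .
\end{equation}

\noindent\textbf{Theorem A.} \emph{If $C_n:=\mathbf{E}[\Upsilon_n]<\infty$, then for all $x,u>0$,}
\begin{align}
&\mathbf{P}\big(S_k\geq x \text{ and } \Upsilon_k\leq u \text{ for some } k\in[1,n]\big)\nonumber\\
&\ \leq\begin{cases}
\displaystyle \exp\Big\{-\frac{x^2}{2u}\Big\}+C_n\Big(\frac xu\Big)^{\frac{2}{1-\alpha}}\exp\Big\{-\Big(\frac ux\Big)^{\frac{\alpha}{1-\alpha}}\Big\} & \text{if } x<u^{1/(2-\alpha)},\\[3mm]
\displaystyle \exp\Big\{-x^\alpha\Big(1-\frac{u}{2x^{2-\alpha}}\Big)\Big\}+\frac{C_n}{x^2}\exp\{-x^\alpha\} & \text{if } x\geq u^{1/(2-\alpha)}.
\end{cases}\label{fan}
\end{align}

The purpose of this note is to prove Theorem A more simply. We shall see that in both lines of (\ref{fan}) the first term alone is an upper bound.

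The proofs in \cite{DF15,F15} begin by choosing a level $y$ and passing to the variables $\xi_i\mathbf{1}_{\{\xi_i\leq y\}}$, as does later work on heavy tails such as \cite{BMP}. The event is then split in two. The truncated sums are controlled through their conditional Laplace transforms, which Fan combines with the change of measure of Grama and Haeusler \cite{GH00}. The event $\{\max_i\xi_i>y\}$ is controlled by a union bound, and $y$ is finally tuned to $x$ and $u$. The shortest proof known to us is the variant in which Ville's maximal inequality, or a general exponential bound such as \cite[Theorem 2.6]{FGL15}, replaces the change of measure. It keeps all the other steps.

Here we apply Taylor's formula to the differences as they are. The test function equals $e^z$ on an interval $[0,\lambda x]$ and is affine on each side of it. Its slope can grow by at most the factor $e^{\lambda x}$ during one jump, so a single estimate covers jumps of every size. The level $y$, the truncated sequence, the splitting of the event and the union bound all disappear, and no maximal inequality is invoked. The only step we add is the one-line inequality of Cantelli.

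Several ingredients are borrowed. The pairing of Taylor's formula with the bound $t\leq y^{1-\alpha}t^\alpha$ for $0\le t\leq y$ is taken from \cite{DF15,F15}, which follow \cite{LS00}. Stopping a compensated process is as in Freedman \cite{Fr75}. Test functions other than exponentials are central to the work of Bentkus \cite{B04} and Pinelis \cite{P14}. Markov's inequality with the function $e^z-1-z$ was used for random matrices by Hsu, Kakade and Zhang \cite{HKZ12} and by Minsker \cite{M17}.

Section \ref{sec2} states the result and derives Theorem A from it, and Section \ref{sec3} gives an application. The proofs occupy Sections \ref{sec4} and \ref{sec5}.

\section{Main results}\label{sec2}

Let $\mathcal{F}_0\subseteq\dots\subseteq\mathcal{F}_n$ be a filtration on a probability space $(\Omega,\mathcal{F},\mathbf{P})$. Let $\xi_1,\dots,\xi_n$ be real, integrable and adapted, with $\mathbf{E}[\xi_i|\mathcal{F}_{i-1}]=0$. Fix $\alpha\in(0,1)$, write $S_k=\xi_1+\dots+\xi_k$, and define $v_k$ and $\Upsilon_k$ by (\ref{ups}), with $S_0=\Upsilon_0=0$. We allow $v_k$ to take the value $+\infty$.

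\begin{theorem}\label{main}
Let $x,u>0$ and $\lambda=\min\{x/u,\ x^{\alpha-1}\}$. Then
\begin{equation}\label{one}
\mathbf{P}\big(S_k\geq x \text{ and } \Upsilon_k\leq u \text{ for some } k\in[1,n]\big)\ \leq\ \exp\Big\{-\lambda x+\frac{\lambda^2u}{2}\Big\}.
\end{equation}
\end{theorem}

If $x<u^{1/(2-\alpha)}$, then $\lambda=x/u$ and the exponent in (\ref{one}) is $-x^2/(2u)$. Otherwise $\lambda=x^{\alpha-1}$ and the exponent is $-x^\alpha(1-u/(2x^{2-\alpha}))$. So (\ref{one}) is exactly (\ref{fan}) with the terms containing $C_n$ removed, and Theorem A follows.

Since $\lambda u\leq x$, the exponent in (\ref{one}) is at most $-\lambda x/2$. This gives a bound of Bernstein type.

\begin{corollary}\label{cor}
If $\Upsilon_n\leq u$ a.s.\ for a constant $u>0$, then for all $x>0$,
\begin{equation}\label{bern}
\mathbf{P}\Big(\max_{1\leq k\leq n}S_k\geq x\Big)\ \leq\ \exp\Big\{-\frac{x^2}{2\max\{u,\,x^{2-\alpha}\}}\Big\}.
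\end{equation}
\end{corollary}

In \cite{F15}, inequality (\ref{bern}) is obtained for $u\geq1$, with an extra factor $2$ in front of the exponential.

\section{Application to linear regressions}\label{sec3}

Consider the model $X_k=\theta\phi_k+\varepsilon_k$, $k\in[1,n]$. The noises $(\varepsilon_k)$ are martingale differences in their own filtration. The regressors $(\phi_k)$ are independent of the noises and satisfy $R^2:=\sum_{k=1}^n\phi_k^2>0$ a.s., where $R$ denotes the positive root. Let $\theta_n=R^{-2}\sum_{k=1}^n\phi_kX_k$ be the least-squares estimator of $\theta$.

\begin{theorem}\label{reg}
Suppose that $\mathbf{E}[\varepsilon_i^2\exp\{|\varepsilon_i|^\alpha\}\,|\,\varepsilon_1,\dots,\varepsilon_{i-1}]\leq D$ for a constant $D>0$ and all $i\in[1,n]$. Then for all $x>0$,
\[
\mathbf{P}\big(\pm(\theta_n-\theta)R\geq x\big)\ \leq\ \exp\Big\{-\frac{x^2}{2\max\{D,\,x^{2-\alpha}\}}\Big\}.
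\]
\end{theorem}

Compared with \cite[Theorem 3.1]{F15}, the bound is halved and $D$ takes the place of $\max\{D,1\}$.

\section{Proof of Theorem \ref{main}}\label{sec4}

Let $f$ be the exponential function on $[0,\lambda x]$, continued by its tangent lines at the two endpoints. In other words,
\[
f(0)=1\qquad\text{and}\qquad f'(z)=\exp\big\{\min\{z^+,\lambda x\}\big\},\quad z\in\mathbf{R}.
\]
This function is increasing and convex. Its derivative is bounded and Lipschitz, and $f''\leq f'$ outside $\{0,\lambda x\}$.

\begin{lemma}\label{lem}
For all $z,t\in\mathbf{R}$,
\[
f(z+\lambda t)\ \leq\ f(z)+f'(z)\Big(\lambda t+\frac{\lambda^2}{2}\,t^2\exp\{(t^+)^\alpha\}\Big).
\]
\end{lemma}

\noindent\emph{Proof.} The function $\log f'$ is nondecreasing and $1$-Lipschitz, with values in $[0,\lambda x]$. Hence, for $s$ between $z$ and $z+\lambda t$,
\[
\log\frac{f'(s)}{f'(z)}\ \leq\ \lambda\min\{t^+,x\}\ \leq\ \lambda x^{1-\alpha}(t^+)^\alpha\ \leq\ (t^+)^\alpha .
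\]
Thus $f''(s)\leq f'(z)\exp\{(t^+)^\alpha\}$ for almost every such $s$, and Taylor's formula with integral remainder gives the claim.\hfill\qed

\vspace{0.3cm}

\noindent\emph{Proof of Theorem \ref{main}.} Let $T$ be the first $k\in[0,n-1]$ such that $S_k\geq x$ or $\Upsilon_{k+1}>u$, with $T=n$ if there is none. Since $\Upsilon$ is predictable and nondecreasing, $T$ is a stopping time, $\Upsilon_T\leq u$, and $S_T\geq x$ on the event in (\ref{one}). Replacing $\xi_i$ by $\xi_i\mathbf{1}_{\{i\leq T\}}$, we may therefore assume that $\Upsilon_n\leq u$ and bound $p:=\mathbf{P}(S_n\geq x)$.

Set $Y_k=\lambda S_k+\lambda^2(u-\Upsilon_k)/2$; the variables $f(Y_k)$ are integrable because $f'$ is bounded. We have $Y_k=Z_k+\lambda\xi_k$, where $Z_k=Y_{k-1}-\lambda^2v_k/2$ is $\mathcal{F}_{k-1}$-measurable. By Lemma \ref{lem} and then by convexity,
\[
\mathbf{E}[f(Y_k)\,|\,\mathcal{F}_{k-1}]\ \leq\ f(Z_k)+f'(Z_k)\,\frac{\lambda^2v_k}{2}\ \leq\ f(Y_{k-1}).
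\]
As $\lambda S_n\leq Y_n$ and $Y_0=\lambda^2u/2\in[0,\lambda x]$, it follows that $\mathbf{E}[f(\lambda S_n)]\leq e^{\lambda^2u/2}$. The function $f(z)-1-z$ is nonnegative and nondecreasing, and $\mathbf{E}[S_n]=0$. So Markov's inequality yields
\begin{equation}\label{markov}
(e^{\lambda x}-1-\lambda x)\,p\ \leq\ e^{\lambda^2u/2}-1 .
\end{equation}
Also $\mathbf{E}[S_n^2]\leq\mathbf{E}[\Upsilon_n]\leq u$, whence $p\leq\mathbf{E}[(u+xS_n)^2]/(u+x^2)^2\leq u/(u+x^2)$, which is Cantelli's inequality. Since $\lambda\leq x/u$, it gives
\begin{equation}\label{cantelli}
(1+\lambda x)\,p\ \leq\ 1 .
\end{equation}
The sum of (\ref{markov}) and (\ref{cantelli}) is $e^{\lambda x}p\leq e^{\lambda^2u/2}$, which is (\ref{one}).\hfill\qed

\section{Proof of Theorem \ref{reg}}\label{sec5}

Take $\xi_i=\pm\phi_i\varepsilon_i/R$, with the same sign for every $i$, and $\mathcal{F}_i=\sigma\{\phi_1,\dots,\phi_n,\varepsilon_1,\dots,\varepsilon_i\}$. By independence these are martingale differences, and $S_n=\pm(\theta_n-\theta)R$. Since $|\xi_i|\leq|\varepsilon_i|$, we have $v_i\leq D\phi_i^2/R^2$. Hence $\Upsilon_n\leq D$, and Corollary \ref{cor} applies with $u=D$.\hfill\qed

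\end{document}
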